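# Sample-path Correlated Bandits at Constant Confidence and Known Budget: Matching Full Information Takes Three Stages

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study best arm identification in the sample-path correlated bandit of Prakash, Karamchandani and Moharir. There are $K$ arms with known costs and binary rewards, and in every round the rewards are nondecreasing in the cost. Binary search recovers the whole reward vector, so sequential feedback costs at most a factor $O(\log K)$ more than full information. We determine how far this factor can be reduced by a policy that works in stages, where the decision trees for all rounds of a stage are fixed when the stage begins. The error probability is a constant. The policy is given a number $n$ and must solve every instance that full information can solve in $n$ rounds. We show that the optimal worst-case factor is $\Theta(\log K)$ with one stage, $\Theta(\log\log\log K)$ with two, and $\Theta(1)$ with three or more. We also characterize the full information complexity of every instance at constant confidence, up to constant factors.**

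## I. Introduction

In best arm identification, an agent samples $K$ arms until it can name the best one with error probability at most $\delta$. Correlation between the arms can make this much cheaper [2], [3].

Closest to this work is the model of Prakash, Karamchandani and Moharir [1]. The arms are versions of a service, each round is a customer, and a customer who is satisfied with one version is satisfied with every costlier one. For a utility gap $\Delta$, the bound given in [1] is $O(\log(K/\delta)/\Delta^2)$ rounds when all rewards are visible. When arms are sampled one at a time, their policy uses binary search within each round, which multiplies the bound by at most $O(\log K)$.

In this work, we ask how far that multiplier can be reduced. The model has two kinds of adaptivity. Within a round, each question can depend on the customer's earlier answers. Across rounds, the questionnaire itself can be redesigned. We leave the first kind unrestricted and find the best multiplier for each number of redesigns.

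Related questions arise in pricing. With one threshold query per customer, learning a price is polynomially harder than with full feedback [4]. Dai, Lin and Slivkins [5] show that two queries suffice to match full feedback, with regret guarantees that hold instance by instance. Their policies are adaptive and lose logarithmic factors, and such factors are our subject here.

Limited adaptivity has been studied in other models. For independent arms with a known gap, the optimal worst-case sample complexity takes $\Theta(\log^* K)$ stages [6]. For one-bit mean estimation, non-adaptive threshold queries are suboptimal, while two stages of general queries suffice [7]. In our problem, one stage to localize and a second to refine are provably not enough.

### A. Our Contributions

Throughout, $\delta\le 1/10$ is a constant and the policies know the budget against which they are measured.

1) *Full information feedback:* We define an explicit complexity $T$ for each instance. Every policy needs $\Omega(T)$ rounds on that instance, and a single policy solves all instances with $T\le N$ in $O(N)$ rounds.

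2) *Lower bounds for sequential feedback:* We construct instances with $T=O(N)$ on which one stage needs $\Omega(N\log K)$ samples and two stages need $\Omega(N\log\log\log K)$ samples.

3) *Matching policies:* For arbitrary costs, all instances with $T\le N$ can be solved with $O(N\log K)$ samples in one stage, $O(N\log\log\log K)$ in two, and $O(N)$ in three.

The lower bounds use the second moment method for mixtures [8], applied to paths in a tree as in [9]. The policies build on the binary search of [1], together with chaining, multilevel sampling [10], exponential weights and Whitney decompositions.

## II. Problem setup

There are $K\ge2$ arms with known costs $c_1<\dots<c_K$. We assume $c_K-c_1<1$, since an arm that costs at least $c_1+1$ cannot beat arm 1. In round $t$, arm $i$ has reward $R_i^t=\mathbf 1\{X^t\le i\}$, where the $X^t$ are i.i.d. on $\{1,\dots,K+1\}$. Its utility is $\mathbb E[R_i^t]-c_i$. An *instance* consists of the costs and a law of $X^t$ with a unique best arm.

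Fix $\delta\in(0,1/10]$. A policy is *$\delta$-correct* if, on every instance with the given costs, it outputs a suboptimal arm with probability at most $\delta$. By continuity, the same then holds when several arms are best. We consider two observation models.

(i) *Full information feedback:* The agent sees all rewards in each round. A policy *solves* an instance within $n$ rounds if it stops by round $n$ with probability at least $1-\delta$.

(ii) *Sequential multi-arm feedback:* In each round the agent applies a *rule*, which is a decision tree that samples between $1$ and $K$ arms. A *$B$-stage policy* has at most $B$ stages. At the start of a stage it chooses a *plan*, an infinite sequence of rules, using past observations and private randomness. It applies these rules to successive rounds, and after any round it may end the stage or stop. It solves an instance within $Q$ samples if it stops after at most $Q$ samples with probability at least $1-\delta$.

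Let $\mathcal I(c,n)$ be the set of instances with costs $c$ that some $\delta$-correct full information policy solves within $n$ rounds. That policy may be tailored to the instance. Let $Q_B(c,n)$ be the least $Q$ such that a single $\delta$-correct $B$-stage policy solves all of $\mathcal I(c,n)$ within $Q$ samples. We study
$$\Gamma_B(K)=\sup_{c,n}\ Q_B(c,n)/n,$$
where $c$ ranges over cost vectors with at most $K$ arms. Giving $n$ to the policy is analogous to the known-complexity problem in [11]. Adapting to an unknown complexity has its own iterated-logarithm cost [12], which we do not study.

Logarithms are to base 2 unless written $\ln$, and iterated logarithms in bounds are read as at least 1. The letter $C$ denotes absolute constants that may change from line to line. The constants in $O,\Omega,\Theta$ depend only on $\delta$.

**The circle.** Place arm $i$ at $c_i$ on the circle $\mathbb R/\mathbb Z$. Let $Y=c_X$, with $c_{K+1}=c_1$, and let $P$ be the law of $Y$. The utility $\mu$ satisfies
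$$\mu(y)-\mu(x)=P((x,y])-|(x,y]|,\tag{1}$$
where $(x,y]$ is the positively oriented arc. Two samples decide whether $Y$ lies in a given arc. Let $d(x,y)$ be the length of the shorter arc between $x$ and $y$.

Given an offset $\omega$, the *cells of level $k$* are the arcs $(\omega+(i-1)2^{-k},\omega+i2^{-k}]$. The right endpoint of a cell $u$ is denoted $b_u$.

**The complexity.** Let $x^\star$ be the best arm. For any other arm $y$, put
$$\Delta_y=\mu(x^\star)-\mu(y),\qquad V_y=d(x^\star,y)+\Delta_y.$$
By (1), $V_y\le1$. For $j\ge0$, *shell $j$* consists of the arms with $2^{-j-1}<V_y\le2^{-j}$. For each nonempty shell, let $h_j$ be the least value of $\Delta_y^2/V_y$ in it. Sort these numbers as $h_{[1]}\le h_{[2]}\le\cdots$ and define
$$T=\max_m\frac{\log(m+1)}{h_{[m]}}.$$
Let $\Delta_{\min}$ be the smallest gap. Since $h_{[1]}\le\Delta_{\min}$ and $h_j\ge2^j\Delta_{\min}^2$, we have
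$$1/\Delta_{\min}\le T\le1/\Delta_{\min}^2.\tag{2}$$

## III. Results

### A. Full information feedback

We begin with an instance-dependent lower bound.

**Theorem 1:** If a $\delta$-correct full information policy solves an instance within $n$ rounds, then $T\le Cn$.

*Proof:* The policy outputs $x^\star$ within $n$ rounds with probability at least $0.8$. Under any law $P'$ that makes $x^\star$ suboptimal, this probability is at most $0.1$. Hence $P^{\otimes n}$ is at total variation distance at least $0.7$ from every mixture of such laws $P'^{\otimes n}$.

Fix $y\ne x^\star$. Let $I$ be the shorter arc between these arms, with length $d$ and mass $p$, so that $|p-d|=\Delta_y$. Move the mass of $I$ just past $d$, keeping the conditional laws on $I$ and on its complement. (A conditional law on a null set is chosen arbitrarily.) This makes $y$ better than $x^\star$. In the limit, $\sum(\sqrt P-\sqrt{P'})^2$ equals
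$$(\sqrt p-\sqrt d)^2+(\sqrt{1-p}-\sqrt{1-d})^2\le\frac{\Delta_y^2}{\max(p,d)}+2\Delta_y^2\le\frac{4\Delta_y^2}{V_y}.$$
This quantity is subadditive over products and dominates the squared total variation distance. Therefore
$$h_{[1]}\ge1/(9n).\tag{3}$$

Now let $m$ exceed a large constant and put $h=h_{[m]}$. Suppose that $nh\le\alpha\log m$ for a small constant $\alpha$. In each of the $m$ shells with smallest $h_j$, choose an arm attaining $h_j$. By (3), every arm has $V_y\ge1/(9n)$. So at most $\log(900nh)+2\le m/2$ of the chosen arms have $V_y<100h$. Discard these, and index the rest by their shells.

The remaining arms satisfy $\Delta_j\le V_j/10$, $p_j\ge0.8V_j$ and $p_j\le5/9$. Define
$$f_j=\pm2\Delta_j\,\frac{\mathbf 1_{I_j}-p_j}{p_j(1-p_j)}.$$
Then $|f_j|\le1/4$, and the law $(1+f_j)P$ changes the mass of $I_j$ by $\pm2\Delta_j$. Choose the sign that makes $x^\star$ suboptimal. Since $|\mathrm{Cov}(\mathbf 1_{I_j},\mathbf 1_{I_l})|\le\min(p_j,p_l)$, we have $|\mathbb E_Pf_jf_l|\le Ch2^{-|j-l|/2}$.

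The $\chi^2$ divergence of the uniform mixture of these product laws from $P^{\otimes n}$ is thus at most
$$\frac4{m^2}\sum_{j,l}\Big(e^{Cnh2^{-|j-l|/2}}-1\Big)\le\frac{24}{m}\,e^{Cnh},$$
by convexity of the exponential. For small $\alpha$ and large $m$ this is below 1. The total variation distance is then below $1/2$, a contradiction. Thus $nh_{[m]}>\alpha\log m$ for large $m$, and (3) covers the other values of $m$. ■

Next, we give a test that serves both observation models. Write $\varepsilon(p,\lambda)=\sqrt{\lambda p/n}+\lambda/n$, and let $P_n$ be the empirical law of $n$ draws. If $H$ is an arc with $P(H)\le p$ and $\lambda\ge1$, then with probability at least $1-e^{-\lambda}/4$,
$$|P_n(I)-P(I)|\le C\varepsilon(p,\lambda)\quad\text{for all arcs }I\subseteq H.\tag{4}$$
To see this, apply Bernstein's inequality to the number of draws in $H$. Then apply the Dvoretzky–Kiefer–Wolfowitz inequality $\mathbb P(\sup|F_m-F|>x)\le2e^{-2mx^2}$ [13] to those draws.

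The test takes sets of arms $A\subseteq A_0$ and estimates $\tilde\mu(y)$ for $y\in A_0$. The estimate for $y$ may refer to a *proxy* arm $y'$, provided that
$$\mu(y')\ge\mu(y),\qquad \tfrac12d(x,y)\le d(x,y')\le2d(x,y)\quad\text{for all }x\in A.$$
We call the estimates *accurate* if the following holds for every $x\in A$, $p>0$ and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$,
$$\big|\tilde\mu(x)-\tilde\mu(y)-\mu(x)+\mu(y')\big|\le C\varepsilon(p,\lambda)\tag{5}$$
for all $y\in A_0$ with $d(x,y')+|\mu(x)-\mu(y')|\le p$.

> **Algorithm 1: Certification**
>
> 1. Form the estimates twice, from independent rounds.
> 2. An arm $x\in A$ *passes* a repetition if $\tilde\mu(x)-\tilde\mu(y)>C_\delta\,\varepsilon(d(x,y),1)$ for all $y\in A_0\setminus\{x\}$.
> 3. If an arm passes both repetitions, output it.
> 4. Otherwise run any $(\delta/4)$-correct full information policy on fresh rounds.

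**Lemma 1:** There are constants $C_\delta$ and $C'_\delta>1$ such that, with accurate estimates, each repetition satisfies the following.

(a) If $\mu(x)\le\mu(y)+1/n$ for some $y\in A_0\setminus\{x\}$, then $x$ passes with probability at most $\delta/4$.

(b) If $x^\star\in A$ and $n\ge C'_\delta T$, then $x^\star$ passes with probability at least $1-\delta/10$.

*Proof:* (a) Put $D=\mu(x)-\mu(y')\le1/n$. Apply (5) with $p=2d(x,y)+|D|$ and $\lambda=\ln(4/\delta)$. By the arithmetic–geometric mean inequality, the error is at most $|D|/2+O(\varepsilon(d(x,y),1))$. Since $D+|D|/2\le3/(2n)$, the comparison with $y$ fails if $C_\delta$ is large.

(b) For each nonempty shell $j$, apply (5) with $p=2^{-j}$ and $\lambda=\alpha nh_j$, where $\alpha$ is a small constant. If $y'$ lies in shell $j$, then $\Delta_{y'}\ge\max(h_j,\sqrt{h_jV_{y'}})$. The error is therefore at most $C(\sqrt{2\alpha}+\alpha)\Delta_{y'}\le\Delta_{y'}/2$. The threshold is at most $C_\delta(\sqrt{2T/n}+T/n)\Delta_{y'}$.

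For large $C'_\delta$, the threshold is below $\Delta_{y'}/2$, every $\lambda$ is at least 1, and the total failure probability is at most $\sum_{m\ge1}e^{-\alpha(n/T)\log(m+1)}\le\delta/10$. ■

**Theorem 2:** For all costs and all $N\ge1$, there is a $\delta$-correct full information policy that solves every instance with $T\le N$ within $O(N)$ rounds.

*Proof:* Run Algorithm 1 with $A=A_0$ the set of all arms, with $y'=y$, and with the empirical utilities of $n=\lceil C'_\delta N\rceil$ rounds. By (1), the shorter arcs from $x$ to the arms considered in (5) have mass at most $p$. They are nested on each side of $x$, so two applications of (4) give accuracy.

At most one arm passes the first repetition. If it is suboptimal, it passes the second with probability at most $\delta/4$. The total error probability is thus at most $\delta/2$. Lemma 1(b) gives the bound on the number of rounds. ■

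### B. Sequential multi-arm feedback: lower bounds

The triple logarithm has the following informal explanation. By Theorem 1, most of the first $J$ shells of an instance in $\mathcal I(c,n)$ carry information of order at least $(\log J)/n$ per round. With $n$ samples, the agent can run $n/J$ searches to depth $J$. These yield about $\log J$ bits on the location of $x^\star$, enough to make later searches to depth $J^2$ cheap. Reaching depth $\log K$ takes $\log\log\log K$ squarings, and a two-stage policy must pay for each of them in its first stage.

**Theorem 3:** Let $K=2^L$ be large, let $c_i=i/K$, and let $N$ be sufficiently large in terms of $K$. There are $2K$ instances with $T\le CN$ that have the following property. Suppose a policy outputs the best arm within $Q$ samples with probability at least $0.8$ on each of them. Then $Q\ge N\log K/C$ if it has one stage, and $Q\ge N\log\log\log K/C$ if it has two.

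*Proof:* *Step 1: The instances.* Take $\omega=0$. For a cell $v$, let $\tilde v$ be the open arc of points at distance less than $|v|$ from $v$. The instances are indexed by an arm $\theta$ and a sign $s$. Let $v_j$ be the level-$j$ cell containing $\theta$, so that $\theta$ is the right endpoint of $v_L$.

For $2\le j\le L$, put $\psi_j(x)=(1-2^jd(x,v_j))_+$, except that we add $s(\log L)^{-1/2}(1-Kd(x,\theta))_+$ to $\psi_L$. Then
$$\psi_j=0\text{ outside }\tilde v_j,\qquad|\psi_j'|\le2^{j+1},\qquad\int|\psi_j'|\le4.\tag{6}$$
Define
$$F=\sum_{j=2}^La_j\psi_j,\qquad a_j=\sqrt{2^{-j}(\log j)/N}.$$
For large $N$, we have $|F'|\le1/2$ and $|F|\le1/(2K)$. Let $U$ have density $1+F'$ on $(0,1]$, and put $X=\lceil KU\rceil$. The utility of arm $x$ is then $F(x)$ plus a constant.

The best arm is $\theta$ if $s=1$, and $\theta-1/K$ if $s=-1$. The other endpoint $y$ of $v_L$ has gap $(KN)^{-1/2}$, so $\Delta_y^2/V_y\ge1/(2N)$.

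For any remaining arm $y$, let $j\ge2$ be the first level with $y\notin\tilde v_j$. Then $\Delta_y\ge a_j$ and $2^{-j}<V_y\le8\cdot2^{-j}$. So $y$ lies in a shell of index less than $j$, and $\Delta_y^2/V_y\ge(\log j)/(8N)$. It follows that $h_{[m]}\ge\log\max(m-1,2)/(8N)$, and hence $T\le CN$.

*Step 2: What a plan can see.* Draw $(\theta,s)$ uniformly, and fix the policy's randomness so that its average success probability is at least $0.8$. Write $Q=\gamma N$, where we may assume $\gamma\ge1$.

The *price* of a rule is its expected number of samples when $U$ is uniform. Cut each plan at the first rule where the total price reaches $4Q$. The retained part has price at most $4Q+K\le5Q$. Under any of our instances, its number of samples has mean at least $2Q$ and variance at most $K$ times the mean. By Chebyshev's inequality, that number is at most $Q$ with probability at most $2K/Q$.

Hence a policy that runs the cut plans to the end, and ignores the rounds that the original policy would not have run, succeeds with probability at least $0.79$. We analyze this policy.

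The leaves of a rule partition $(0,1]$ into intervals. Say that the rule *touches* a cell $v$ if an endpoint of one of these intervals lies in $\tilde v$. The touched cells of level $j$ have total length at most $\sum_I\min(|I|,4\cdot2^{-j})$. Summing over $j$ gives at most
$$\sum_I|I|\big(\log(1/|I|)+4\big).$$
The entropy of the leaves is at most the expected depth of the tree, so this is at most five times the price.

Let $N\rho^b(v)$ be the number of rules in plan $b$ that touch $v$, and let $\rho^b_j$ be the average of $\rho^b(v)$ over level $j$. A rule that touches a cell also touches its parent. Therefore
$$\sum_{j=2}^L\rho_j^b\le25\gamma,\qquad\rho^b_k\le50\gamma/k\quad(2\le k\le L).\tag{7}$$
For $b=2$, this holds for every outcome of the first stage.

*Step 3: The finest cell must be touched.* Fix $\theta$. A rule that does not touch $v_L$ has the same outcome law for both signs. For any other rule, the Kullback–Leibler divergence between the two signs is at most $2\int(F_+'-F_-')^2=16/N$.

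Put $\alpha_0=1/1600$, and halt the experiment before stage $b$ if $\rho^b(v_L)>\alpha_0$. The halted transcripts have divergence at most $32\alpha_0$. By Pinsker's inequality, their total variation distance is at most $0.1$. So success without halting has probability at most $0.55$, and halting has probability at least $0.24$.

By (7), halting before stage 1 has probability at most $50\gamma/(\alpha_0L)$. This proves the bound for one stage.

For two stages, put $q=\lfloor\log\log L\rfloor$. Suppose that $\gamma\le\epsilon q/2000$, where $\epsilon$ is a small constant chosen in Step 5. For large $K$, we then have $\rho^2(v_L)>\alpha_0$ with probability at least $1/5$.

For $2\le k\le L$, let $S_k$ be the set of level-$k$ cells with $\rho^2(v)>\alpha_0$. This set is determined by the first stage, and
$$\mathbb P(v_k\in S_k)\ge1/5,\qquad2^{-k}|S_k|\le C\gamma/k.\tag{8}$$
We will find a level $k$ at which the first stage cannot produce such a set.

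*Step 4: A neglected level.* From now on write $\rho=\rho^1$, and let $J_i=2^{2^i}$. Since $\sum_{i:J_i\ge j}1/\log J_i\le2/\log j$, (7) gives
$$\sum_{q/2\le i\le q}\frac1{\log J_i}\sum_{j\le J_i}\rho_j\log j\le50\gamma.$$
So some $k=J_i$ with $q/2\le i\le q$ satisfies $\sum_{j\le k}\rho_j\log j\le(\epsilon/20)\log k$.

Put $e_j=\rho(v_j)\log j$. Call $\theta$ *good* if
$$\sum_{j\le k}e_j\le\epsilon\log k\qquad\text{and}\qquad\sum_{j\le L}\rho(v_j)\le500\gamma.$$
By Markov's inequality, $\theta$ is good with probability at least $9/10$. The sequence $\rho(v_j)$ is nonincreasing. For large $K$, a good $\theta$ therefore has $e_j\le1000\gamma(\log j)/j\le\epsilon$ for all $j>k$.

*Step 5: The second moment.* Let $\mathbb E_0$ refer to uniform $U$, and let $\ell_{\theta,s}$ be the likelihood ratio of the first-stage data with respect to this law. Consider two instances, the second marked by bars, with $\theta$ and $\bar\theta$ good and in the same level-$k$ cell. Let $m$ be the largest integer in $[k,L]$ with $d(\theta,\bar\theta)\le2^{-m}$.

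Let $\Pi_t$ average a function over the intervals of rule $t$. Then
$$\mathbb E_0[\ell_{\theta,s}\,\ell_{\bar\theta,\bar s}]=\prod_t\big(1+\langle\Pi_tF',\Pi_t\bar F'\rangle\big),$$
with the inner product of $L^2(0,1)$. We claim that
$$|\langle\Pi_t\psi_j',\Pi_t\bar\psi_l'\rangle|=\Big|\sum_I\frac1{|I|}\int_I\psi_j'\int_I\bar\psi_l'\Big|\le64\cdot2^{\min(j,l,m)}.\tag{9}$$
By (6), the left side is at most $8\cdot2^{\min(j,l)}$, which suffices if $\min(j,l)\le m+3$. Otherwise the two supports are at distance at least $2^{-m-2}$. Only intervals of at least that length contribute, and (6) again gives (9).

The left side of (9) vanishes unless the rule touches both $v_j$ and $\bar v_l$. At most $N\sqrt{\rho(v_j)\rho(\bar v_l)}$ rules do so. Hence
$$\begin{aligned}\sum_t\langle\Pi_tF',\Pi_t\bar F'\rangle&\le64\sum_{j,l}\sqrt{e_j\bar e_l}\;2^{\min(j,l,m)-(j+l)/2}\\&\le C\sum_j(e_j+\bar e_j)\,2^{-(j-m)_+/2}\\&\le C\epsilon(\log k+m-k),\end{aligned}$$
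where the second line uses $\sqrt{e_j\bar e_l}\le(e_j+\bar e_l)/2$ and sums a geometric series. Choose $\epsilon$ so that $C\epsilon\le(\ln2)/2$. Then $\mathbb E_0[\ell_{\theta,s}\,\ell_{\bar\theta,\bar s}]\le\sqrt k\,2^{(m-k)/2}$.

For a level-$k$ cell $v$, let $\ell_v$ be the average of $\ell_{\theta,s}\mathbf 1\{\theta\text{ good}\}$ over $\theta\in v$ and both signs. Two independent uniform arms of $v$ have $m\ge k+r$ with probability at most $3\cdot2^{-r}$. Therefore $\mathbb E_0\ell_v^2\le C\sqrt k$. By (8) and the Cauchy–Schwarz inequality,
$$\frac1{10}\le\mathbb P(\theta\text{ good},\ v_k\in S_k)=\mathbb E_0\Big[2^{-k}\sum_{v\in S_k}\ell_v\Big]\le C\gamma^{1/2}k^{-1/4}.$$
This is impossible for large $K$, because $\gamma\le q$ and $k\ge2^{2^{q/2}}$. ■

### C. Sequential multi-arm feedback: matching policies

The policies use three procedures: a descent, an estimator for the best utility in a cell, and a thinning step.

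**Descent.** For a nonempty set $A$ of arms, let $Y_A$ be the first arm of $A$ at or after $Y$, and let $P_A$ be its law. Define $\mu_A$ on the whole circle by (1), with $P_A$ in place of $P$ and with $\mu_A=\mu$ on $A$. Between consecutive arms of $A$ it has slope $-1$.

The *$A$-span* of a cell is the arc $(x,y]$ from its first to its last arm of $A$. Suppose $Y_A$ is known to lie in a cell. If $Y$ is outside the span, then $Y_A$ is the first arm, and no more samples are needed. Otherwise, four samples determine which child contains $Y_A$ and whether $Y$ lies in that child's span.

Let $m_l(A)$ be the total mass of the level-$l$ spans, which is nonincreasing in $l$. Finding the level-$k$ cell of $Y_A$ takes at most
$$2+4\sum_{l<k}m_l(A)\tag{10}$$
samples in expectation. By (1), if all arms of $A$ have gap at most $2^{-l}$, then each level-$l$ span has mass at most $2\cdot2^{-l}$.

**The best utility in a cell.** For a cell $u$ that meets $A$, put
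$$g(u)=\max_{x\in A\cap u}\mu(x)-\mu_A(b_u)\in[0,|u|].$$
Suppose that in each of $n$ rounds we know whether $Y_A\in u$. To *refine* $u$, we descend further whenever $Y_A\in u$. For $1\le m\le\log n$, we take the $m$-th extra step only in the first $n_m=\lceil n/m^2\rceil$ rounds. Refining any family of disjoint cells takes $O(n)$ samples in total.

**Lemma 2:** Refinement gives an estimate $\hat g(u)$ such that, for every $\lambda\ge1$,
$$\mathbb P\Big(|\hat g(u)-g(u)|>C\sqrt{\lambda|u|/n}\Big)\le e^{-\lambda}.$$

*Proof:* For $x\in A\cap u$, let $x_m$ be the right endpoint of the cell of length $2^{-m}|u|$ that contains $x$. The arc $I_m(x)=(x_m,x_{m-1}]$ is either empty or a cell of that length. Define
$$G_r=\max_{x\in A\cap u,\ 0\le s\le r}\ \sum_{m=1}^s\big(|I_m(x)|-P_A(I_m(x))\big).$$
Define $\hat G_r$ in the same way, replacing $P_A(I_m)$ by the frequency $\hat P(I_m)$ in the first $n_m$ rounds. Set $\hat g=\hat G_{\lfloor\log n\rfloor}\in[0,|u|]$. The displayed sum equals $\mu_A(x_s)-\mu_A(b_u)$. Hence, for $r\le\log n$,
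$$0\le g-G_r\le2^{-r}|u|,\qquad0\le\hat g-\hat G_r\le2^{-r}|u|.$$

The lemma is trivial if $\lambda\ge n|u|$. Otherwise take the largest $r$ with $2^{-r}|u|\ge\lambda/n$. Then $2^{-r}|u|\le2\sqrt{\lambda|u|/n}$, so it remains to compare $G_r$ and $\hat G_r$.

A frequency $\hat p$ from $n_m$ trials satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-n_mx^2}$ [14]. Put $\epsilon_m=2m^{3/2}\sqrt{\lambda/n}$. Except with probability $\sum_m2^{m+1}e^{-4m\lambda}\le e^{-\lambda}$, we have $|\sqrt{\hat P(I_m)}-\sqrt{P_A(I_m)}|\le\epsilon_m$ for all these arcs.

At a maximizer of $G_r$, dropping the terms from $m$ onward cannot increase the sum. This forces $P_A(I_m)\le2^{1-m}|u|$ for each of its terms. Likewise, $\hat P(I_m)\le2^{1-m}|u|$ at a maximizer of $\hat G_r$. At either maximizer,
$$|\hat P(I_m)-P_A(I_m)|\le2\epsilon_m\sqrt{2^{1-m}|u|}+\epsilon_m^2\le Cm^32^{-m/2}\sqrt{\lambda|u|/n},$$
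where we used $\lambda/n\le2^{-m}|u|$. Summing over $m$ completes the proof. ■

**Thinning.** The next procedure may use too few rounds to decide any single comparison. Instead, it accumulates a small advantage over many levels. It refers to a set $A_0$ of nearly optimal arms, which is needed only after the sampling is finished.

> **Algorithm 2: Thin$(A,J,\lambda)$**
>
> 1. Put $n'=\lceil C_1\lambda n/(J\log J)\rceil$, where $C_1$ is a large absolute constant.
> 2. In a Poisson$(n')$ number of rounds, find the level-$2J$ cell of $Y_A$. Let $\hat P$ be the counts divided by $n'$.
> 3. In $n'$ further rounds, descend to level $2J$ and refine all cells of that level.
> 4. Call a level-$2J$ cell $u$ *eligible* if it meets $A\cap A_0$. For such cells, put $\hat M(u)=\hat P((\omega,b_u])-|(\omega,b_u]|+\hat g(u)$.
> 5. Put $\beta=800(\lambda/J)\sqrt{n/\log J}$ and $\beta_k=\beta\,2^{\min(k,J)/2}$. Consider the walk that starts at level 0 and moves from a level-$k$ cell to a child $v$ with probability proportional to $\big(\sum_{\text{eligible }u\subseteq v}e^{\beta_k\hat M(u)}\big)^{1/2}$.
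> 6. Let $W(u)$ be the probability that the walk reaches $u$. Return the level-$2J$ cells with $W(u)\ge e^\lambda4^{-J}$.

Since $W$ sums to one, the returned cells have total length at most $e^{-\lambda}$.

**Lemma 3:** Let $J$ exceed a large absolute constant, let $1\le\lambda\le4\ln J$, and let $n\ge\max(T,8^J)$. Suppose that $x^\star\in A\cap A_0$ and that all arms of $A_0$ have gap at most $4^{-J}$. Suppose also that, for at least $J/3$ of the levels $k\in\{1,\dots,J\}$, the arm $x^\star$ lies in the first or last quarter of its level-$k$ cell. Then a returned cell contains $x^\star$ with probability at least $1-3/\lambda$.

*Proof:* Let $v_k$ be the level-$k$ cell containing $x^\star$, and put $\phi=(\log J)/n$. Up to an additive constant, which does not affect the walk, $\hat M(u)$ estimates
$$M(u)=\max_{x\in A\cap u}\mu(x)-\mu(x^\star)\le0.$$

Call a level $k\in\{1,\dots,J\}$ *useful* if $x^\star$ lies in an outer quarter of $v_k$ and none of the shells $k-1,k,k+1$ has $h_j<\phi/2$. Since $T\le n$, fewer than $\sqrt J$ shells have $h_j<\phi/2$. So at least $J/3-3\sqrt J\ge J/4$ levels are useful.

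Let $k$ be useful and let $u\subseteq v_k\setminus v_{k+1}$ be eligible. The best arm $y$ of $A\cap u$ has $2^{-k-2}<V_y\le2^{1-k}$, so it lies in one of those three shells. Hence
$$-M(u)\ge\tfrac13\sqrt{\phi2^{-k}}.\tag{11}$$

*The walk without noise.* Put $Z(v,b)=\sum_{\text{eligible }u\subseteq v}e^{bM(u)}$, and define
$$p_k=\frac{Z(v_{k+1},\beta_k)}{Z(v_k,\beta_k)},\qquad z_k=\ln\frac{p_k}{1-p_k},\qquad\Lambda(z)=\ln\frac2{1+e^{-z/2}}.$$
If the walk used $M$, then $\ln(4^JW(v_{2J}))$ would equal $\sum_{k=0}^{2J-1}\Lambda(z_k)$. We have
$$\Lambda(z_k)=\tfrac12\ln(2p_k)+\ln\frac{\sqrt2}{\sqrt{p_k}+\sqrt{1-p_k}}.$$
The last term is nonnegative, and it exceeds $1/30$ if $p_k\ge3/4$. Since $Z(v_{2J},\cdot)=1$, the other terms telescope:
$$\sum_{k=0}^{2J-1}\ln(2p_k)=\ln\frac{4^J}{Z(v_0,\beta_0)}+\sum_{k=1}^{2J-1}\ln\frac{Z(v_k,\beta_{k-1})}{Z(v_k,\beta_k)}.$$
Every term on the right is nonnegative. If $k$ is useful and $p_k<3/4$, Jensen's inequality and (11) give
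$$\ln\frac{Z(v_k,\beta_{k-1})}{Z(v_k,\beta_k)}\ge(\beta_k-\beta_{k-1})\cdot\frac14\cdot\frac13\sqrt{\phi2^{-k}}\ge\frac{16\lambda}J.$$
Each useful level thus contributes at least $\min(1/30,\,8\lambda/J)=8\lambda/J$. Therefore
$$\sum_k\Lambda(z_k)\ge2\lambda.\tag{12}$$

*The effect of noise.* We show that using $\hat M$ lowers this sum by at most $\lambda$. Levels with $p_k=1$ are unaffected and can be omitted. Note that $0\le\Lambda'\le1/2$ and $|\Lambda''|\le1/16$. Put $\sigma^2=J\beta^2/n'\le800^2\lambda/C_1$.

By Lemma 2 and a union bound, all errors of $\hat g$ are at most $C\sqrt{J4^{-J}/n'}$, except with probability $e^{-J}$. They change the sum by at most $CJ2^{-J/2}\sigma\le C\sigma$.

The remaining error is $\xi(u)=(\hat P-P_A)((\omega,b_u])$. Let $o_k$ be its oscillation over the eligible cells of $v_k$. Let $H_k$ be the arc from the first to the last right endpoint of these cells. At every such endpoint, $\mu_A$ lies in $[\mu(x^\star)-2\cdot4^{-J},\,\mu(x^\star)]$. So (1) gives $P_A(H_k)\le3\cdot2^{-k}$.

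Let $\xi_k$ be the average of $\xi$ over $v_{k+1}$ minus its average over the sibling of $v_{k+1}$. Both averages use the nonrandom weights $e^{\beta_kM(u)}$. Adding $\xi$ to $M$ changes $z_k$ by at most $\beta_ko_k$. By Hoeffding's lemma, the change is also within $\beta_k^2o_k^2/8$ of $\beta_k\xi_k$. By Taylor's theorem, the change in the sum (12) is at least
$$\sum_k\Lambda'(z_k)\beta_k\xi_k-\sum_k\beta_k^2o_k^2.\tag{13}$$

The first sum in (13) equals $\int f\,d(\hat P-P_A)$ for a nonrandom $f$ with $|f|\le\sum_k\beta_k\mathbf 1_{H_k}$. It has mean zero and variance at most
$$\frac3{n'}\sum_{k,l}\beta_k\beta_l\,2^{-\max(k,l)}\le C\sigma^2.$$
For large $C_1$, Chebyshev's inequality shows that it is at least $-\lambda/2$, except with probability $1/\lambda$.

For the second sum, note that the sets $H_l\setminus H_{l+1}$ are disjoint arcs and that $H_{2J}$ is empty. Let $w_l$ be the supremum of $|\hat P(I)-P_A(I)|$ over arcs $I\subseteq H_l\setminus H_{l+1}$ that are unions of level-$2J$ cells. The $w_l$ are independent, because the number of rounds is Poisson.

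A Poisson variable of mean $\nu$ has fourth central moment $\nu+3\nu^2$. Since $n'2^{-l}\ge1$, Doob's $L^4$ inequality gives $\mathbb E(n'2^lw_l^2)^2\le C$. By Chebyshev's inequality, $\sum_{l<2J}n'2^lw_l^2\le CJ$ except with probability $1/J$. As $o_k\le\sum_{l\ge k}w_l$, Young's convolution inequality then gives
$$\sum_k\beta_k^2o_k^2\le C\beta^2\sum_l2^lw_l^2\le C\sigma^2.$$

For large $C_1$, the total loss is at most $\lambda/2+C\sigma+C\sigma^2\le\lambda$. By (12), $W(v_{2J})\ge e^\lambda4^{-J}$, except with probability $e^{-J}+1/J+1/\lambda\le3/\lambda$. ■

We now combine these procedures.

**Theorem 4:** For all costs and all $N\ge1$, there are $\delta$-correct policies with one, two and three stages that solve every instance with $T\le N$ within
$$O(N\log K),\qquad O(N\log\log\log K),\qquad O(N)$$
samples, respectively.

*Proof:* For one stage, simulate the policy of Theorem 2 by binary search, as in [1]. For the other cases, let $n$ be the least power of two with $n\ge C'_\delta N$, and choose $\omega$ uniformly at random.

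*Step 1: Preparation.* Keep the last two arms in each cell of length $1/n$, or its only arm if it has just one. Call the kept set $\mathcal K$ and put $L=\lceil\log|\mathcal K|\rceil$, so that $n\ge2^{L-1}$.

An arm that follows $x^\star$ in its cell has gap at most $1/n$. This has two consequences. If $T\le N$, then (2) shows that $x^\star$ is kept. On any instance, for each suboptimal $x\in\mathcal K$, some other kept arm has gap at most $1/n$.

The first stage includes $\lceil n/L\rceil$ rounds of binary search on $\mathcal K$, which take $O(n)$ samples. By (4), they estimate all utility differences in $\mathcal K$ to within $\eta/4$ with probability at least $1-\delta/10$, for some $\eta$ with $4/n\le\eta=O(\sqrt{L/n})$. Call this event $\mathcal E$.

Let $A_0$ consist of the kept arms whose estimate is within $\eta/2$ of the largest. On $\mathcal E$, it contains every kept arm of gap at most $1/n$, and only arms of gap at most $\eta$.

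Recall that $J_i=2^{2^i}$, and let $i_0$ be a large constant depending on $\delta$. If $L<J_{i_0}^2$, binary search on $\mathcal K$ takes $O(1)$ samples, and Algorithm 1 with $A=A_0=\mathcal K$ proves the theorem. Otherwise let $i_1\ge i_0$ be the index with $J_{i_1}^2\le L<J_{i_1}^4$. For large $i_0$, we have $n\ge8^{J_{i_1}}$ and $\eta\le4^{-J_{i_1}}$.

*Step 2: The policies.* Below, $i$ ranges over $i_0,\dots,i_1$, and all calls use separate rounds. An arm *survives* a family of calls if it lies in a returned cell of each.

> **Algorithm 3: Best arm identification in stages**
>
> *With two stages:*
> 1. Find $A_0$ and run Thin$(\mathcal K,J_i,4\ln J_i)$ for all $i$. Let $A$ be the surviving arms of $A_0$.
> 2. Run Algorithm 1 on $A\subseteq A_0$ with the estimates of Step 3 below.
>
> *With three stages:*
> 1. Find $A_0$ and run Thin$(\mathcal K,J_i,i^2)$ for all $i$. Let $A_1$ be the surviving arms of $A_0$.
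> 2. Run Thin$(A_1,J_i,4\ln J_i)$ for all $i$. Let $A$ be the surviving arms of $A_1$.
> 3. Run Algorithm 1 on $A\subseteq A_0$ with the estimates of Step 3 below.

The last plan continues indefinitely with binary search on all arms. The fallback of Algorithm 1 therefore needs no extra stage. If a set of survivors is empty, we go directly to that fallback.

Assume $T\le N$. The binary digits of $x^\star-\omega$ are independent and fair. The arm $x^\star$ lies in an outer quarter of its level-$k$ cell exactly when digits $k+1$ and $k+2$ agree. By Hoeffding's inequality, the last hypothesis of Lemma 3 fails for $J_i$ with probability at most $e^{-J_i/18}$. So the probability that $\mathcal E$ holds but $x^\star\notin A$ is at most
$$\sum_{i\ge i_0}\big(e^{-J_i/18}+6/i^2\big)\le\delta/10.$$

A call Thin$(\mathcal K,J_i,\lambda)$ takes $O(\lambda n/\log J_i)$ samples in expectation. With two stages, each call thus takes $O(n)$ samples, and there are $O(\log\log\log K)$ calls.

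With three stages, the calls of the first stage take $O(n\sum_ii^22^{-i})=O(n)$ samples. On $\mathcal E$, for $i>i_0$ and $l\ge2J_{i-1}$, we have $m_l(A_1)\le2e^{-(i-1)^2}$. By (10), the expected cost of the second stage is
$$O\Big(n+\sum_{i>i_0}\frac n{J_i}\big(J_{i-1}+J_ie^{-(i-1)^2}\big)\Big)=O(n).$$

*Step 3: The last stage.* Call a cell *near* if it, or an adjacent cell of the same level, meets $A$. The parent of a near cell is near. A *far* cell is a cell of level at most $2J_{i_1}$ that is not near but has a near parent.

In each of $n$ rounds, descend with $Y_{A_0}$ while the current cell is near. If a near cell of level $2J_{i_1}$ is reached, find $Y_{A_0}$ by binary search. All far cells are refined as in Lemma 2.

The near cells of level $2J_i$ have total length at most $3J_i^{-4}$. On $\mathcal E$, their $A_0$-spans have total mass at most $6J_i^{-4}$. Apart from the $O(n)$ samples for refinement, the expected cost of a round is therefore
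$$O\Big(J_{i_0}+\sum_{i_0\le i<i_1}J_{i+1}J_i^{-4}+LJ_{i_1}^{-4}\Big)=O(1).$$

These rounds determine the empirical version $\hat\mu$ of $\mu_{A_0}$, up to a constant, at the arms of $A_0$ outside far cells and at the right endpoints of far cells. For $y\in A_0$ outside far cells, put $y'=y$ and $\tilde\mu(y)=\hat\mu(y)$. For $y$ in a far cell $w$, let $y'$ be a best arm of $A_0\cap w$, and put $\tilde\mu(y)=\hat\mu(b_w)+\hat g(w)$. Every $x\in A$ is at distance at least $|w|$ from $w$, so $y'$ is a valid proxy.

To verify accuracy, fix $x$, $p$ and $\lambda$, and consider the arms $y$ in (5). The shorter arc from $x$ to $y$, or to $b_w$ when $y$ lies in a far cell, has $P_{A_0}$-mass at most $3p$. Two applications of (4) bound all errors of $\hat\mu$, except with probability $e^{-\lambda}/2$.

The relevant far cells are disjoint, have length at most $p$, and lie within distance $2p$ of $x$. For each $m\ge0$, at most $2^{m+3}$ of them have length in $(2^{-m-1}p,2^{-m}p]$. Apply Lemma 2 to these with parameter $\lambda+m+6$. All errors of $\hat g$ are then at most $C\sqrt{\lambda p/n}$, except with probability
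$$\sum_{m\ge0}2^{m+3}e^{-\lambda-m-6}\le e^{-\lambda}/2.$$
Thus the estimates are accurate.

*Step 4: Conclusion.* On any instance, if $\mathcal E$ holds, Step 1 shows that Lemma 1(a) applies to every suboptimal $x\in A$. The error probability is therefore at most $\delta/10+\delta/4+\delta/4<\delta$.

Now let $T\le N$. By Step 2 and Lemma 1(b), with probability at least $1-4\delta/10$ the event $\mathcal E$ holds and $x^\star$ passes both repetitions. Given $\mathcal E$, the expected number of samples before the fallback is $O(n\log\log\log K)$ with two stages and $O(n)$ with three. Markov's inequality, with failure probability $\delta/10$, completes the proof. ■

Comparing the lower and upper bounds gives the main result.

**Corollary:** For every fixed $\delta\in(0,1/10]$,
$$\Gamma_1(K)=\Theta(\log K),\qquad\Gamma_2(K)=\Theta(\log\log\log K),\qquad\Gamma_B(K)=\Theta(1)\ \text{ for }B\ge3.$$

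*Proof:* By Theorem 1, every instance in $\mathcal I(c,n)$ has $T\le Cn$, so Theorem 4 gives the upper bounds. By Theorem 2, the instances of Theorem 3 lie in $\mathcal I(c,n)$ for some $n=O(N)$. Taking the largest power of two that is at most $K$ gives the first two lower bounds. Finally, $\Gamma_B(K)\ge1$, because a sequential policy that uses $Q$ samples can be simulated in $Q$ full information rounds. ■

By (2), a known gap $\Delta_{\min}$ lets the three-stage policy use $O(1/\Delta_{\min}^2)$ samples at constant confidence, with no dependence on $K$. The lower bound for two stages is also a constant-confidence statement. We make no claim about these factors when $\delta$ tends to zero with $K$, or when the budget is unknown.
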